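# The exact exponential complexity of deterministic and robust influence maximization under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the worst-case running time of exact algorithms for influence maximization in the deterministic linear threshold model. On a network with $n$ nodes, the robust problem with budgeted uncertainty on thresholds and weights can be solved in time and space $O^*(2^n)$. Our main result is that, assuming the Strong Exponential Time Hypothesis (SETH), the base 2 is optimal even without uncertainty. More precisely, let $H$ be the binary entropy function. Under SETH, for every $\alpha\in(0,1)$ and $\varepsilon>0$ there are constants $t$ and $\Delta$ such that no algorithm decides in time $O(2^{(H(\alpha)-\varepsilon)n})$ whether $\lceil\alpha n\rceil$ seeds can activate an unweighted undirected graph of maximum degree at most $\Delta$ with all thresholds equal to $t$. Enumerating the seed sets therefore attains the optimal exponent for the deterministic problem at every fixed seed fraction. Under SETH, this answers a question of Bliznets and Sagunov in the negative. The same construction gives a negative answer, also under SETH, to the question of Pilipczuk and Pilipczuk whether a maximum induced $d$-degenerate subgraph can be found in time $O^*((2-\varepsilon)^n)$ with $\varepsilon$ independent of $d$.

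**Keywords** Influence maximization · Target set selection · Robust optimization · Exact exponential algorithms

**Mathematics Subject Classification** 68Q17 · 90B10 · 90C17 · 90C60

## 1 Introduction

In a threshold model of social influence, an actor adopts a behavior once enough of its contacts have adopted it. The Influence Maximization Problem (IMP) asks for $q$ initial adopters, called *seeds*, that lead to the largest number of adopters. When the thresholds are independent and uniformly distributed, the expected influence is submodular and a greedy algorithm approximates the optimum, see Kempe et al. [12]. When the thresholds are given, or are perturbed by an adversary, submodularity is lost. This has motivated work on exact methods.

Nannicini et al. [15] give an exact Branch-and-Cut algorithm for the deterministic IMP and for a robust version with budgeted uncertainty. Their model has one binary variable per node. With seed sets containing 5% to 15% of the nodes, they find that instances with 100 nodes are already difficult. This paper asks how much any exact method can gain, in the worst case, over trying all seed sets.

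**Literature review** Deciding whether $q$ seeds can activate the whole network is known as (perfect) Target Set Selection. It is W[P]-complete with parameter $q$, see Abrahamson et al. [2], and the minimum number of seeds is hard to approximate, see Chen [6].

Several special cases can be solved faster than $2^n$. Razgon [17] does so for directed feedback vertex set, the case in which a node needs all of its in-neighbors. Pilipczuk and Pilipczuk [16] find a maximum induced $d$-degenerate subgraph in randomized time $O^*((2-\varepsilon_d)^n)$. This is the case in which each threshold is the degree minus $d$. They ask whether $\varepsilon_d$ can be replaced by a universal constant. Bliznets and Sagunov [3] solve the unweighted undirected IMP in time $O^*((2-\varepsilon_t)^n)$ when all thresholds are at most $t$. They ask whether time $O^*((2-\varepsilon)^n)$ is possible for arbitrary thresholds. To the best of our knowledge, both questions have remained open.

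The closest lower bounds use other measures of size. Lampis [14] shows that, for fixed $d\ge 2$ and large fixed $q$, deleting $q$ nodes to obtain a $d$-degenerate graph in time $n^{(1-\varepsilon)q}$ is equivalent to beating exhaustive search for circuit satisfiability. In that regime there are only polynomially many seed sets. Cygan et al. [7] prove under SETH that base 2 is optimal for Hitting Set, but their exponent counts the elements and not the sets. In a network every constraint gadget consists of nodes, and these count toward $n$.

**Contributions of this paper** We prove that, under SETH, enumeration has the optimal exponent for the deterministic IMP at every fixed seed fraction (Theorem 2). The hard networks are unweighted and undirected, with a common threshold and bounded degree. The threshold and the degree bound depend on the seed fraction and on the saving to be excluded. We obtain the corresponding bound for induced degenerate subgraphs (Theorem 3). We also give a short $O^*(2^n)$ algorithm for the robust problem of [15] (Theorem 1). Thus, under SETH and with the number of seeds part of the input, the deterministic and robust problems both have optimal base 2.

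For base 2, a reduction must turn a formula with $\nu$ variables into a network with barely more than $\nu$ nodes. It cannot afford a node for each clause, or even a second node for each variable. Using each threshold as a fixed linear inequality is also insufficient, because systems of $O(\nu)$ inequalities in $\nu$ binary variables can be solved exponentially faster than $2^\nu$, see Impagliazzo et al. [9]. We use the *time* at which a node becomes active, which can carry many bits. The seed set determines the order in which a small number of auxiliary nodes become active, and this order encodes a truth assignment. Other nodes read the assignment as the cascade proceeds. Each of them checks many clauses, and only the multiset of their readings has to be verified.

Several ingredients have precedents. Grouping variables and clauses is standard, see e.g. Abboud et al. [1]. Lemma 2 is a form of the sorting criterion for parking functions, which originate with Konheim and Weiss [13]. Lemma 3 adapts the coin-weighing argument of Erdős and Rényi [8], and coin weighing has been used in running-time lower bounds by Bonamy et al. [4]. Lemma 5 is in the spirit of the write-once memories of Rivest and Shamir [18].

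Section 2 defines the problems and states the results. Section 3 gives the algorithm. Section 4 develops three building blocks, Sect. 5 assembles them, and Sect. 6 derives the lower bounds. Section 7 concludes. The main notation is collected in "Appendix A".

## 2 Problem formulation

Logarithms are in base 2, $[m]=\{1,\dots,m\}$, and $(x)_+=\max\{x,0\}$. The notation $O^*$ hides factors polynomial in the input length. We write $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

Let $G=(V,E)$ be a directed graph with $n$ nodes, thresholds $t_j\ge0$ and arc weights $w_{ij}\geq 0$. The robust model of [15] also has budgets $B_N,B_A\ge0$, relative deviations $\Delta_N\ge 0$ and $\Delta_A\in[0,1]$, and a tolerance $\epsilon_0\in(0,1]$ that expresses strict inequalities. All data are rational. A perturbation $(\theta,\varphi)$ is *admissible* if
$$0\le\theta_j\le\Delta_Nt_j,\qquad 0\le\varphi_{ij}\le\Delta_Aw_{ij},\qquad \sum_j\theta_j\le B_N,\qquad\sum_{(i,j)\in E}\varphi_{ij}\le B_A.$$

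**Definition 1** A set $A\subseteq V$ is *containable* if some admissible perturbation satisfies
$$\sum_{i\in A:\,(i,j)\in E}(w_{ij}-\varphi_{ij})+\epsilon_0\le t_j+\theta_j\qquad\forall j\notin A.$$
The *robust influence* $\mathrm{RI}(S)$ of a seed set $S$ is the least cardinality of a containable superset of $S$.

This restates problem (1) of [15] in terms of sets. The robust IMP maximizes $\mathrm{RI}(S)$ subject to $|S|=q$. The deterministic IMP is the case $B_N=B_A=0$.

Our lower bounds use *simple networks*: undirected graphs without loops or parallel edges, with unit weights and nonnegative integer thresholds. A set $A$ is *closed* if each $j\notin A$ has fewer than $t_j$ neighbors in $A$. Starting from $S$ and repeatedly activating nodes that meet their threshold, we obtain the least closed superset $\mathrm{cl}(S)$. With zero budgets, $\mathrm{RI}(S)=|\mathrm{cl}(S)|$. We call $S$ a *target set* if $\mathrm{cl}(S)=V$. The *slack* of a node $j$ is $\deg(j)-t_j$.

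SETH, which goes back to Impagliazzo and Paturi [10], states that for every $\varepsilon>0$ there is $k$ such that $k$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. We use the Sparsification Lemma of Impagliazzo et al. [11] in the following form, see Calabro et al. [5]. For every $k$ and $\eta>0$ there is $C$ such that a $k$-CNF formula with $\nu$ variables can be rewritten, in time $O^*(2^{\eta\nu})$, as a disjunction of at most $2^{\eta\nu}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $C$ clauses.

**Theorem 1** *The robust IMP with $q$ seeds can be solved in time and space $O^*\big(\sum_{i\ge q}\binom ni\big)$, and hence in $O^*(2^n)$.*

**Theorem 2** *Assume SETH. For every $\alpha\in(0,1)$ and $\varepsilon>0$ there are integers $t\geq 2$ and $\Delta$ such that the following problem cannot be solved in time $O(2^{(H(\alpha)-\varepsilon)n})$: given a simple network with $n$ nodes, maximum degree at most $\Delta$ and all thresholds equal to $t$, decide whether it has a target set of size $\lceil\alpha n\rceil$.*

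Enumeration solves this problem in time $O^*(2^{H(\alpha)n})$. For the next result, recall that a graph is *$d$-degenerate* if it can be emptied by repeatedly deleting a node of degree at most $d$.

**Theorem 3** *Assume SETH. For every $\varepsilon>0$ there is $d$ such that a maximum induced $d$-degenerate subgraph of a graph with $n$ nodes cannot be found in time $O(2^{(1-\varepsilon)n})$.*

The reductions are deterministic. If SETH is assumed for bounded-error randomized algorithms, the lower bounds hold for such algorithms as well.

## 3 An exact algorithm for the robust problem

Computing $\mathrm{RI}(S)$ for one seed set is NP-hard [15]. However, containable sets are easy to recognize, and all seed sets can be evaluated together. For $A\subseteq V$ and $j\notin A$, let $w_j(A)$ be the total weight of the arcs from $A$ to $j$, and put
$$e_j=(w_j(A)+\epsilon_0-t_j)_+,\qquad \underline\theta_j=(e_j-\Delta_Aw_j(A))_+,\qquad\overline\theta_j=\min\{e_j,\Delta_Nt_j\}.$$

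**Lemma 1** *The set $A$ is containable if and only if $\underline\theta_j\le\overline\theta_j$ for all $j\notin A$ and*
$$\max\Big\{\sum_{j\notin A}\underline\theta_j,\ \sum_{j\notin A}e_j-B_A\Big\}\le\min\Big\{\sum_{j\notin A}\overline\theta_j,\ B_N\Big\}.$$

*Proof* Decreasing a perturbation preserves admissibility. We may therefore perturb only nodes outside $A$ and arcs leaving $A$, and require $\theta_j+\sum_{i\in A}\varphi_{ij}=e_j$ for all $j\notin A$. The individual bounds allow this exactly when $\theta_j\in[\underline\theta_j,\overline\theta_j]$. The two budget constraints become $\sum_j e_j-B_A\le\sum_j\theta_j\le B_N$. If all the intervals are nonempty, $\sum_j\theta_j$ can take any value between $\sum_j\underline\theta_j$ and $\sum_j\overline\theta_j$. □

*Proof of Theorem 1* If $S$ is containable, then $\mathrm{RI}(S)=|S|$. Otherwise $S\ne V$ and $\mathrm{RI}(S)=\min_{j\notin S}\mathrm{RI}(S\cup\{j\})$. Using Lemma 1, we evaluate this recursion on all sets with at least $q$ elements, in order of decreasing cardinality. We return the best set of size $q$. □

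## 4 Building blocks of the reduction

### 4.1 Comparing multisets

Let $U$ be a set of nodes, called *probes*, and let $r^*$ be a multiset of $|U|$ integers from $\{0,\dots,M\}$. Let $m_x$ be the number of elements of $r^*$ smaller than $x$.

**Definition 2** The *tester* for $r^*$ consists of $U$ and $M$ new nodes $o_1,\dots,o_M$, called *clocks*. Each clock is adjacent to all probes, and $o_x$ has threshold $m_x$.

A probe may have active neighbors outside the tester. Its *demand* $r_u$ is its threshold minus the number of those neighbors. We treat the demands as fixed integers, so $u$ becomes active once at least $r_u$ clocks are active. We write $r\preceq r^*$ if, after sorting both multisets, each element of $r$ is at most the corresponding element of $r^*$.

**Lemma 2** *All nodes of the tester become active if and only if $r\preceq r^*$. In particular, if $r$ and $r^*$ have the same sum, this happens if and only if they are equal as multisets.*

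*Proof* Let $U_x=\{u:r_u<x\}$. The relation $r\preceq r^*$ is equivalent to $|U_x|\ge m_x$ for all $x\in[M+1]$.

Suppose these inequalities hold. Once $o_1,\dots,o_{x-1}$ are active, so is $U_x$, and then so is $o_x$. By induction all clocks become active, and so does $U_{M+1}=U$.

If the inequality fails for $x=M+1$, some probe has demand greater than $M$ and stays inactive. If it fails for some $x\le M$, then $\{o_1,\dots,o_{x-1}\}\cup U_x$ is closed, because the clock thresholds are nondecreasing. □

### 4.2 Storing integers in a seed set

A subset of $[b]$ of size about $\alpha b$ carries about $H(\alpha)b$ bits. We show that almost all of this information can be exposed through $o(b)$ unweighted counts. For fixed $\alpha$, put
$$a=\lfloor\alpha b\rfloor,\qquad P=\Big\lfloor\frac{2H(\alpha)b}{\log b}\Big\rfloor,\qquad\sigma=\sqrt b\,\log b.$$

**Lemma 3** *Fix $\alpha\in(0,1)$ and $\delta>0$. For all sufficiently large $b$ there are sets $X_1,\dots,X_P\subseteq[b]$ and $\Gamma\subseteq\mathbb Z^P$, with $|\Gamma|\le2^{\delta b}$, such that:*

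(a) *$\big||X_i|-b/2\big|\le\sigma$ and $|\gamma_i-a/2|\le2\sigma$ for all $i\in[P]$ and $\gamma\in\Gamma$;*

(b) *for every integer vector $r\in[0,\sqrt b]^P$ there are $\gamma\in\Gamma$ and $S\subseteq[b]$ with $|S|=a$ such that $r_i=\gamma_i-|S\cap X_i|$ for all $i$.*

*Proof* Choose the sets $X_i$ uniformly and independently, and independently choose a uniform $a$-subset $S$. Write $f(S)=(|S\cap X_i|)_{i\in[P]}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have
$$\big||X_i|-b/2\big|\le\sigma\quad\text{and}\quad|f(S)_i-a/2|\le\sigma\qquad\forall i\in[P].\tag{1}$$

For fixed $S$, we bound the expected number of $a$-subsets $S'$ with $f(S')=f(S)$. Only $2^{o(b)}$ sets satisfy $|S\triangle S'|<b/\log b$. For any other $S'$, the difference $f(S)_i-f(S')_i$ is a shifted binomial variable with $|S\triangle S'|$ fair trials. It vanishes with probability at most $(b/\log b)^{-1/2}$, independently for each $i$. The expectation is therefore at most
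$$\Phi:=2^{o(b)}+\binom ba\Big(\frac b{\log b}\Big)^{-P/2}=2^{o(b)}.$$

By Markov's inequality, with probability at least $1/2$ both (1) and $|f^{-1}(f(S))|\le4\Phi$ hold. Fix sets $X_i$ for which both hold for at least half of the sets $S$. Let $I$ be the image of those sets under $f$. Then $|I|\ge\binom ba/(8\Phi)=2^{H(\alpha)b-o(b)}$.

Let $\Omega$ be the set of $\gamma\in\mathbb Z^P$ with $|\gamma_i-a/2|\le2\sigma$ for all $i$. We have $|\Omega|\le(4\sigma+1)^P=2^{H(\alpha)b+o(b)}$. For each $r$ as in (b), the translate $r+I$ is a subset of $\Omega$ of density $2^{-o(b)}$. There are $2^{O(b)}$ such translates, so a random sample of $2^{o(b)}$ points of $\Omega$ meets all of them with positive probability. Let $\Gamma$ be such a sample. □

We call $r_i=\gamma_i-|S\cap X_i|$ the value of *register* $i$. A node with threshold $\gamma_i$ that is adjacent to $X_i$ needs exactly $r_i$ active neighbors in addition to the seeds in $X_i$.

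### 4.3 Arranging the variables on tapes

Let $F$ be a $k$-CNF formula with $\nu$ variables and no empty clause, in which each variable occurs in at most $C$ clauses. Given $\delta\in(0,1)$, we choose constants in the following order.

- Let $L=\lceil C/\delta\rceil$.
- Let $\lambda\ge1/\delta$ be an integer such that at least $C\lambda kL$ primes lie between $2^\lambda$ and $2^{\lambda+1}$. It exists by the prime number theorem.
- Put $D=C\lambda$ and $W=2^{(\lambda+1)kL}$.
- Let $K$ be a large integer, to be fixed in Sect. 5.3. Put $T=2^{(\lambda+1)K}$ and $\ell=KT$.

Split the variables into $m=\lceil\nu/\lambda\rceil$ *words* of at most $\lambda$ variables. Split the clauses into at most $\lceil C\nu/L\rceil$ *constraints*, each a conjunction of at most $L$ clauses. A constraint involves at most $kL$ words, and a word occurs in at most $D$ constraints.

We now make the number of occurrences uniform. For each $e\in[D]$, take the words that occur in fewer than $e$ of the original constraints, and split them into at most $\lceil m/L\rceil$ groups of size at most $L$. Add an always satisfied constraint on each group. Every word $v$ now occurs in exactly $D$ distinct constraints $c_1(v),\dots,c_D(v)$. The number $N_c$ of constraints and the number of words satisfy
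$$N_c\le2\delta\nu+O(1),\qquad m\le\delta\nu+1.\tag{2}$$

Each word shares a constraint with fewer than $DkL$ other words. We can thus greedily give each word $v$ a prime $p_v\in(2^\lambda,2^{\lambda+1})$ so that the words of any constraint have distinct primes. The word $v$ takes values in $\mathbb Z_{p_v}$, and the lowest bits of its value give the truth values of its variables. The constraints can be satisfied simultaneously if and only if $F$ is satisfiable.

An active node stays active, so our network will be able to read stored words only in a fixed order. We schedule the constraints accordingly. Given a *round* $\tau(c)\in[Q]$ for each constraint $c$, a *chain* is a sequence of words $v_0,v_1,\dots$ with the same prime such that
$$\tau(c_e(v_0))<\tau(c_e(v_1))<\cdots\qquad\forall e\in[D].\tag{3}$$

**Lemma 4** *There is a constant $Q$ such that, for all sufficiently large $\nu$, one can find in polynomial time an assignment of rounds and a partition of the words into at most $(1+\delta)m/\ell$ chains of length at most $\ell$.*

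*Proof* Let $Q\ge2D\ell/\delta$ be a power of two. Choose the rounds uniformly and $2D$-wise independently. A sample space of polynomial size suffices: evaluate a random polynomial of degree less than $2D$ at distinct points of a field of characteristic two and size $\Theta(N_c+Q)$, and keep $\log Q$ bits of each value.

The vector $\tau(v)=(\tau(c_e(v)))_{e\in[D]}$ is uniform on $[Q]^D$. The vectors of two words are independent unless the words share a constraint. Let $m_p$ be the number of words with prime $p$, and let $N_{p,x}$ count those with $\tau(v)=x$. Then $N_{p,x}$ has mean $m_p/Q^D$ and variance $O(m)$. The number of pairs $(p,x)$ is constant. By Chebyshev's inequality, some sample point satisfies $N_{p,x}\le m_p/Q^D+m^{2/3}$ for all pairs, and we find one by enumeration.

The lines in direction $(1,\dots,1)$ partition $[Q]^D$ into at most $DQ^{D-1}$ diagonals. Cut these into at most $Q^D/\ell+DQ^{D-1}$ segments of at most $\ell$ points. Fix a prime $p$ and a segment. Taking at most one word with prime $p$ from each point of the segment gives a chain, so all these words can be partitioned into at most $\max_xN_{p,x}$ chains. The total number of chains is at most
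$$\Big(\frac{Q^D}\ell+DQ^{D-1}\Big)\Big(\frac m{Q^D}+O(m^{2/3})\Big)\le\Big(1+\frac\delta2\Big)\frac m\ell+O(m^{2/3}).\qquad\square$$

Each chain is stored on a *tape* of $T$ registers. The tape is *valid* if its register values are $0,K,\dots,(T-1)K$ in some order. If the chain has prime $p$, each register $i$ of the tape carries a *label* $g_i\in\mathbb Z_p^K$, with coordinates indexed from $0$. A valid tape stores the sequence
$$\xi_j=\sum_{i:\,r_i\le j}g_i(j\bmod K)\in\mathbb Z_p,\qquad j=0,\dots,\ell-1.\tag{4}$$

**Lemma 5** *Every sequence in $\mathbb Z_p^\ell$ is stored by a valid tape whose labels $g_1,\dots,g_T$ are in lexicographically nondecreasing order. There are at most $4^T$ such lists of labels.*

*Proof* Cut the sequence into vectors $y_0,\dots,y_{T-1}\in\mathbb Z_p^K$, and put $y_{-1}=0$. For $s=0,\dots,T-1$, give one register the value $sK$ and the label $y_s-y_{s-1}$. The sum in (4) telescopes to the required entry. Now number the registers in the order of their labels. Since $p^K\le T$, the number of sorted lists is $\binom{T+p^K-1}T\le4^T$. □

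## 5 A verifier with few nodes

We first build a network in which the candidate seeds cannot be activated by their neighbors. Section 6 removes this convention.

**Definition 3** A *verifier* is a simple undirected graph on a disjoint union $X\cup Y$. The set $X$ of *inputs* is independent and is partitioned into *blocks* of size $b$. Inputs have infinite threshold, and nodes in $Y$ have nonnegative integer thresholds. A set $S\subseteq X$ is *balanced* if it has exactly $a=\lfloor\alpha b\rfloor$ nodes in every block. The verifier *accepts* $S$ if $Y\subseteq\mathrm{cl}(S)$.

**Proposition 1** *Fix $\alpha,\eta\in(0,1)$ and integers $k,C$. There are arbitrarily large constants $b$ for which the following holds. Given a formula $F$ as in Sect. 4.3 with $\nu$ sufficiently large, one can list at most $2^{\eta\nu}$ verifiers with block size $b$, in time $O^*(2^{\eta\nu})$, such that:*

(i) *each has $|X|\le(1+\eta)\nu/H(\alpha)$ and $|Y|\le\eta\nu$;*

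(ii) *their degrees are bounded independently of $F$, and every node of $Y$ has slack between $0$ and $b-a-4$;*

(iii) *$F$ is satisfiable if and only if some listed verifier accepts some balanced set.*

The rest of this section proves the proposition.

### 5.1 Construction

Apply Sect. 4.3 with a small $\delta$, and apply Lemma 3 with $b=\ell^2$. Since $b$ is constant, the objects of that lemma can be built into the algorithm. Create one tape per chain, and distribute all the registers over as few blocks as possible, at most $P$ per block. For a register $i$, let $X_i$ denote its subset of its block. Let $\pi(v)\in\{0,\dots,\ell-1\}$ be the position of the word $v$ in its chain, and let $\mathcal T(v)$ be the set of registers on its tape.

We list one verifier for each combination of the following choices:

- **G1** a vector $\gamma\in\Gamma$ for each block, which gives each register $i$ an offset $\gamma_i$;
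- **G2** a sorted list of labels for each tape;
- **G3** a multiset for each batch of constraints, as specified below.

A balanced set $S$ gives register $i$ the value $r_i=\gamma_i-|S\cap X_i|$. The set $Y$ consists of the following nodes.

**Tape testers** Each tape has two disjoint testers for $\{0,K,\dots,\ell-K\}$, each with $\ell$ clocks and one probe per register. In the first tester, the probe of register $i$ is adjacent to $X_i$ and has threshold $\gamma_i$. In the second, it is adjacent to the complement of $X_i$ in its block and has threshold $a-\gamma_i+\ell-K$. For balanced $S$, their demands are $r_i$ and $\ell-K-r_i$, respectively.

**Relays** For each register $i$, each $e\in[D]$ and each $s\in[W]$, there is a *relay* $(i,e,s)$. It is adjacent to $X_i$ and has threshold $\gamma_i$. The index $e$ allows $D$ separate passes over the tape, and the index $s$ serves to simulate weights.

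**Gates** Each constraint $c$ has two *gates* $c^+$ and $c^-$. Let $\Pi_c\le W$ be the product of the primes of its words. Consider a word $v$ with $c=c_e(v)$ and a register $i\in\mathcal T(v)$. By the Chinese remainder theorem, there is a unique $\omega(c,i)\in\{0,\dots,\Pi_c-1\}$ with
$$\omega(c,i)\equiv g_i(\pi(v)\bmod K)\pmod{p_v},\qquad\omega(c,i)\equiv0\pmod{\Pi_c/p_v}.\tag{5}$$
The notation is unambiguous because the words of $c$ have distinct primes, and so lie on distinct tapes. Join the relay $(i,e,s)$ to $c^+$ if $s\le\omega(c,i)$, and to $c^-$ otherwise.

Put $R=kLWT+1$, so that every gate is adjacent to fewer than $R$ relays. Let $F_1,\dots,F_J$ be all the subsets of $\{0,\dots,R-1\}$ obtained by restricting a union of residue classes modulo an integer in $[W]$. We have $J\le2^{W+1}$. Each gate $u$ has a *type* $\kappa(u)\in[J]$, defined by
$$F_{\kappa(c^+)}=\{x:\ 0\le x<R,\ (x\bmod p_v)_{v\in c}\text{ satisfies }c\},\qquad F_{\kappa(c^-)}=\{0,\dots,R-1\}.$$
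Its threshold is $t_u=\kappa(u)R$.

Put $M=JR$. Each integer in $[M]$ can be written uniquely as $\kappa R-x$ with $\kappa\in[J]$ and $0\le x<R$. We call it *good* if $x\in F_\kappa$.

**Batch testers** Split the constraints of each round into *batches* of $M$ constraints, allowing one smaller batch per round. Number the batches $\beta=1,\dots,N_b$ in nondecreasing order of round. Then $N_b\le N_c/M+Q$. Define
$$Z_c=W\sum_{v\in c}\big(\lfloor\pi(v)/K\rfloor+1\big).$$
Let $U_\beta$ be the set of gates of batch $\beta$. The choice G3 is a multiset $r^*_\beta$ of $|U_\beta|$ good integers with sum
$$\sum_{c\text{ in batch }\beta}(t_{c^+}+t_{c^-}-Z_c).\tag{6}$$
If some batch has no such multiset, the list of verifiers is empty. Add a tester for $r^*_\beta$ with $M$ clocks and probe set $U_\beta$.

**Control nodes** For each batch $\beta$, add a node $z_\beta$ with threshold $M$. It is adjacent to the clocks of batch $\beta$ and, if $\beta<N_b$, to those of batch $\beta+1$. Increase by one the threshold of every clock in batches $2,\dots,N_b$.

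### 5.2 Correctness

Fix a listed verifier and a balanced set $S$.

**Lemma 6** *All nodes of the two testers of a tape become active if and only if the tape is valid.*

*Proof* The only outside neighbors of these testers are inputs, so Lemma 2 applies. The first tester becomes fully active exactly when the sorted register values are termwise at most $(0,K,\dots,\ell-K)$. The second does so exactly when they are termwise at least this vector. □

Suppose from now on that all tapes are valid. Let $\xi(v)$ be the entry (4) at position $\pi(v)$ on the tape of $v$. Define the *readings*
$$\rho(c^+)=\sum_{v\in c}\ \sum_{i\in\mathcal T(v):\,r_i\le\pi(v)}\omega(c,i),\qquad\rho(c^-)=\sum_{v\in c}\ \sum_{i\in\mathcal T(v):\,r_i\le\pi(v)}\big(W-\omega(c,i)\big).$$
Both lie in $\{0,\dots,R-1\}$. By (4) and (5), $\rho(c^+)\equiv\xi(v)\pmod{p_v}$ for every word $v$ of $c$. Hence
$$t_{c^+}-\rho(c^+)\text{ is good}\iff\xi\text{ satisfies }c,\tag{7}$$
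while $t_{c^-}-\rho(c^-)$ is always good.

A valid tape has exactly $\lfloor j/K\rfloor+1$ registers of value at most $j$, for $0\le j<\ell$. Therefore $\rho(c^+)+\rho(c^-)=Z_c$, and the multiset $\{t_u-\rho(u):u\in U_\beta\}$ has sum (6). We say that batch $\beta$ *matches* if this multiset equals $r^*_\beta$.

Since the edges are undirected, influence also flows from gates back to relays. The next lemma shows that this flow advances the tapes and cannot help a batch that does not match.

**Lemma 7** *If all tapes are valid, then $S$ is accepted if and only if every batch matches.*

*Proof* For $\beta=0,\dots,N_b$, let $E_\beta$ consist of:

- the set $S$ and all nodes of the tape testers;
- the gates, clocks and control nodes of batches $1,\dots,\beta$;
- each relay $(i,e,s)$ that is adjacent to at least $r_i$ gates of these batches.

By Lemma 6, $E_0\subseteq\mathrm{cl}(S)$. Assume $E_{\beta-1}\subseteq\mathrm{cl}(S)$. We show that $E_\beta\subseteq\mathrm{cl}(S)$ if batch $\beta$ matches, and that $z_\beta\notin\mathrm{cl}(S)$ otherwise.

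A relay $(i,e,s)$ is adjacent to exactly one gate of $c_e(v)$ for each word $v$ on its tape, and to no other gate. By (3), it is adjacent to at most one gate of any batch. Moreover, if $c_e(v)$ belongs to batch $\beta$, the relay is adjacent to exactly $\pi(v)$ gates of earlier batches. It then lies in $E_{\beta-1}$ if and only if $r_i\le\pi(v)$. Each gate $u\in U_\beta$ thus has exactly $\rho(u)$ neighbors in $E_{\beta-1}$.

For $\beta>1$, the node $z_{\beta-1}$ compensates for the increase in the clock thresholds. Let $E'$ be the set of nodes that become active when the tester of batch $\beta$ runs in isolation with demands $t_u-\rho(u)$. We have $E'\subseteq\mathrm{cl}(S)$. If the batch matches, $E'$ is the whole tester by Lemma 2. Then $z_\beta$ becomes active, and $E_\beta\subseteq\mathrm{cl}(S)$.

If the batch does not match, $E'$ is not the whole tester, again by Lemma 2. As all demands are at most $M$, it misses a clock. Let $A$ consist of $E_{\beta-1}\cup E'$ and every relay that meets its threshold in this set. We check that $A$ is closed.

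- Relays outside $A$ are below their threshold by definition, since no two relays are adjacent.
- Let $u\in U_\beta\setminus E'$. A relay in $A\setminus E_{\beta-1}$ is adjacent to a gate in $E'$, so it is not adjacent to $u$. Hence $u$ still has exactly $\rho(u)$ relay neighbors in $A$, and it remains below its threshold.
- A clock of batch $\beta$ outside $E'$ remains below its threshold, because $z_\beta\notin A$.
- The node $z_\beta$ has fewer than $M$ neighbors in $A$.
- Clocks and control nodes of later batches have positive thresholds and no neighbor in $A$.
- A gate of a later batch has threshold at least $R$. Its neighbors in $A$ are relays, and there are fewer than $R$ of them.

Thus $\mathrm{cl}(S)\subseteq A$ and $z_\beta\notin\mathrm{cl}(S)$. Applying this to the first batch that does not match shows that acceptance forces all batches to match.

Conversely, if all batches match, then $E_{N_b}\subseteq\mathrm{cl}(S)$. This set contains all of $Y$ except possibly some relays. A relay whose chain has length $\ell$ has $\ell>r_i$ active gate neighbors, so it is active. To cover shorter chains as well, we complete the construction with the following nodes.

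**Flush path** Attach to $z_{N_b}$ a path of new nodes of threshold 1, with $\ell$ nodes for each tape. Join the $\ell$ nodes of a tape to all relays of that tape. Then increase the threshold of the $x$-th of them, for $x\in[\ell]$ in path order, by
$$DW\cdot\big|\{s\in\{0,\dots,T-1\}:sK\le\ell'+x-1\}\big|,\tag{8}$$
where $\ell'$ is the length of the chain.

On a valid tape, (8) is the number of relays with $r_i\le\ell'+x-1$. If all batches match, these relays are active once the preceding path nodes are active. The path therefore becomes active node by node, and afterwards all relays are active. If some batch does not match, the set $A$ above is still closed. Indeed, it contains neither $z_{N_b}$ nor a path node, and each of its relays satisfies $r_i\le\ell'$. So a path node has at most (8) neighbors in $A$. □

From now on the flush path is part of $Y$. We can now prove Proposition 1(iii). If a listed verifier accepts a balanced set, all tapes are valid by Lemma 6 and all batches match by Lemma 7. Every $t_{c^+}-\rho(c^+)$ is then good, so $\xi$ satisfies all constraints by (7).

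Conversely, take word values that satisfy all constraints, and pad the values of each chain with zeros to length $\ell$. Lemma 5 gives labels G2 and valid register values that store them. These values are smaller than $\ell=\sqrt b$. Lemma 3 then gives offsets G1 and a balanced set that realize them, where unused registers are assigned the value zero. By (7), each multiset $\{t_u-\rho(u):u\in U_\beta\}$ consists of good integers, and it has sum (6). It is therefore an available choice in G3. The resulting verifier accepts the balanced set by Lemma 7.

### 5.3 Size of the construction

The constants $L,\lambda,D,W$ and the bound on $J$ do not depend on $K$. As $K\to\infty$ we thus have $R,M=O(T)$, whereas $b=K^2T^2$.

By Lemma 3(a), relays and probes of tape testers have thresholds $a/2+o(b)$ and slacks $(b-a)/2+o(b)$. Every other node of $Y$ has degree $O(T)=o(b)$, and its threshold is at most its degree. An input has degree at most $P(DW+1)$. Hence (ii) holds for large $K$.

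We also take $K$ so large that Lemma 3 applies, $K\ge DW+2$, and $b/P\le(1+\delta)(\log\ell)/H(\alpha)$. With $K$ fixed, we let $\nu$ grow.

There are at most $(1+\delta)m/K$ registers, and $\log\ell\le(\lambda+2)K$. Therefore
$$|X|\le\frac bP\cdot\frac{(1+\delta)m}K+b\le\frac{(1+\delta)^2(1+2\delta)}{H(\alpha)}\,\nu+O(1).$$

Each tape contributes $2T$ probes, $2\ell$ clocks, $DWT$ relays and $\ell$ nodes of the flush path. This is at most $4\ell$ nodes, and there are at most $2m/\ell$ tapes. The batches contribute $2N_c+(M+1)N_b\le4N_c+O(1)$ nodes. By (2), $|Y|\le16\delta\nu+O(1)$.

There are at most $2^{\delta|X|}$ choices in G1 and at most $4^{2m/K}\le2^{4m}$ choices in G2. A batch has at most $2M$ gates, so it admits at most $2^{3M}$ multisets. This gives at most $2^{3MN_b}\le2^{3N_c+O(1)}$ choices in G3. The logarithm of the number of verifiers is at most $\delta|X|+10\delta\nu+O(1)$, and each verifier is built in polynomial time.

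Choosing $\delta$ small enough in terms of $\alpha$ and $\eta$ proves (i) and the bound on the list. This completes the proof of Proposition 1. □

## 6 Lower bounds

### 6.1 From a verifier to a target set instance

We must force the seeds to be balanced and keep the remaining inputs inactive until the verifier accepts. Take a verifier from Proposition 1 with $b$ large. Put $d=b-a-1$ and $q_1=a|X|/b$, and write $Y=\{y_1,\dots,y_{|Y|}\}$. We extend the verifier to a simple network $G_1$, keeping the thresholds on $Y$.

1. Make each block a clique.
2. Add a path $f_1,\dots,f_{|Y|}$ and the edges $f_iy_i$. The node $f_1$ has threshold 1, and the other $f_i$ have threshold 2.
3. Split $X$ into as few parts of size at most $d-2$ as possible. For each part, add a *guard* of threshold $d-1$ adjacent to the whole part.
4. Split the guards into as few groups of size at most $d-3$ as possible. For each group, add $d-1$ *keys* of threshold 1 adjacent to the whole group. Extend the path from $f_{|Y|}$ through all the keys.
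5. Give each input $x$ the threshold $\deg(x)-d$. This equals $a$ plus the number of neighbors of $x$ outside its block.

The network $G_1$ has bounded degree and $|X|+2|Y|+O(|X|/d+d)$ nodes. Inputs have slack $d$. All other nodes have slack between $0$ and $d-2$.

**Lemma 8** *Every target set of $G_1$ of size at most $q_1$ is a balanced subset of $X$. A balanced set accepted by the verifier is a target set of $G_1$. A balanced set that is not accepted does not activate $f_{|Y|}$.*

*Proof* The first non-seed of a block to become active needs $a$ active nodes in that block, and they must be seeds. A target set thus has at least $a$ nodes in each block, which proves the first claim.

An accepted balanced set activates, in turn, $Y$, the nodes $f_i$, the keys, the guards and the remaining inputs.

Now let $S$ be balanced and not accepted. Let $A$ be its closure in the verifier, and let $i$ be the least index with $y_i\notin A$. We claim that $A'=A\cup\{f_1,\dots,f_{i-1}\}$ is closed in $G_1$. No node of $Y\setminus A$ has gained an active neighbor. Each $f_j$ with $j\ge i$ is below its threshold, and the keys have no neighbor in $A'$. A guard has at most $d-2$ neighbors in $A'$. An input outside $S$ has exactly $a$ neighbors in $A'$ within its block, and its guard is not in $A'$. Hence $A'$ is closed. □

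### 6.2 A common threshold and a prescribed seed fraction

*Proof of Theorem 2* We may assume $\varepsilon<H(\alpha)$. By SETH, choose $k$ such that $k$-SAT has no $O(2^{(1-\varepsilon/2)\nu})$ algorithm. Put $\mu=\min\{\alpha,1-\alpha\}$. Since $H(\alpha)\le1$, we can choose $\eta\in(0,\mu/10)$ with
$$2\eta+\Big(1-\frac\varepsilon{H(\alpha)}\Big)(1+\eta)\Big(1+\frac{8\eta}\mu\Big)<1-\frac\varepsilon2.\tag{9}$$

Apply the Sparsification Lemma, Proposition 1 and Sect. 6.1 to a $k$-CNF formula. We obtain at most $2^{2\eta\nu}$ pairs $(G_1,q_1)$. By Lemma 8, the formula is satisfiable if and only if some $G_1$ has a target set of size at most $q_1$. Put $n_0=(1+\eta)\nu/H(\alpha)$. If first $b$ and then $\nu$ are large enough, each pair satisfies
$$q_1\le\alpha n_0,\qquad|V(G_1)|-q_1\le(1-\alpha+4\eta)n_0.\tag{10}$$

Let $t\ge2$ be a constant upper bound on all thresholds, and put $n=\lceil(1+8\eta/\mu)n_0\rceil\le2n_0$. We equalize the thresholds with stars, as in [3, Lemma 2], using many copies to keep the degree bounded. A *supply* consists of $t$ disjoint stars with $t$ leaves each. Put $\Lambda=\lceil t(t+1)/\eta\rceil$ and add $\lceil n/\Lambda\rceil$ supplies to $G_1$. They have at most $3\eta n_0$ nodes in total.

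Next, add isolated nodes until the leaves and these isolated nodes together number $\lceil\alpha n\rceil-q_1$. Then add *filler* nodes until there are $n$ nodes. Both steps are possible by (10), because for large $\nu$
$$(\alpha+3\eta)n_0\le\lceil\alpha n\rceil,\qquad(1-\alpha+7\eta)n_0\le n-\lceil\alpha n\rceil.$$

Assign the fillers and the nodes of $G_1$ to supplies, at most $\Lambda$ to each. Join each filler to all $t$ star centers of its supply. Join each node $j$ of $G_1$ to $t-t_j$ centers of its supply. Finally, set every threshold to $t$. The maximum degree is bounded by a constant $\Delta$.

Every target set contains all leaves and all added isolated nodes. These seeds activate the centers and the fillers, after which the nodes of $G_1$ behave as they did with their original thresholds. The new network thus has a target set of size $\lceil\alpha n\rceil$ if and only if $G_1$ has one of size at most $q_1$.

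An algorithm with running time $O(2^{(H(\alpha)-\varepsilon)n})$ would now decide the formula in time $O^*(2^{2\eta\nu+(H(\alpha)-\varepsilon)n})$. By (9), this contradicts the choice of $k$. □

**Corollary 1** *Assume SETH, and fix any robustness parameters $B_N,\Delta_N,B_A,\Delta_A$. For all $\alpha\in(0,1)$ and $\varepsilon>0$, the robust IMP with $\lceil\alpha n\rceil$ seeds cannot be solved in time $O^*(2^{(H(\alpha)-\varepsilon)n})$. In particular, the base 2 in Theorem 1 is optimal.*

*Proof* In the networks of Theorem 2, replace each edge by two opposite arcs of weight $w=2(B_N+B_A+1)$, and set all thresholds to $(t-\frac12)w$. A node with at most $t-1$ neighbors in $A$ satisfies the inequality of Definition 1 without perturbation. A node with at least $t$ such neighbors would need a perturbation larger than $B_N+B_A$. The containable sets are therefore exactly the closed sets of the original network. For the last claim, take $\alpha=1/2$. □

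### 6.3 Induced degenerate subgraphs

*Proof of Theorem 3* Suppose that every node of a simple network has slack $d$. A node then becomes active as soon as at most $d$ of its neighbors are inactive. Hence $S$ is a target set if and only if deleting $S$ leaves a $d$-degenerate graph. It suffices to make all slacks of $G_1$ equal to $d$.

Add nodes $u_1,\dots,u_d$ and a clique $Z$ of $d$ further nodes, and join each $u_i$ to all of $Z$. Join each non-input node of $G_1$ with slack $s$ to $u_1,\dots,u_{d-s}$. In the resulting graph $G_2$, give every node $j$ the threshold $\deg(j)-d$. The nodes of $G_1$ keep their thresholds. The threshold of $u_i$ is its number of neighbors in $G_1$, and the nodes of $Z$ have threshold $d-1$.

A target set of $G_1$ activates all of $G_1$, then all $u_i$, and then $Z$. Conversely, let $S$ be a target set of $G_2$ of size at most $q_1$. Inputs have the same neighbors and thresholds as before, so $S$ is balanced by the argument of Lemma 8. Suppose that the verifier does not accept $S$. Its closure $A$ in $G_1$ then misses $f_{|Y|}$. Add to $A$ every $u_i$ whose neighbors in $G_1$ all lie in $A$. This gives no new active neighbor to an inactive node of $G_1$. Neither $u_1$ nor $u_2$ is added, because both are adjacent to $f_{|Y|}$. Each node of $Z$ therefore has at most $d-2$ active neighbors. The enlarged set is closed, a contradiction.

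Thus $G_2$ has an induced $d$-degenerate subgraph with at least $|V(G_2)|-q_1$ nodes if and only if the verifier accepts a balanced set. Take $\alpha=1/2$, assume $\varepsilon<1$, and choose $k$, $\eta$ and $b$ as in Sect. 6.2. The integer $d$ is a constant, and $|V(G_2)|\le(1+4\eta)(1+\eta)\nu+2d$ by (10). By (9), an $O(2^{(1-\varepsilon)n})$ algorithm for this $d$ would again contradict the choice of $k$. □

## 7 Conclusions

Under SETH, no exact method for the deterministic IMP improves on the worst-case exponent of enumeration at any fixed seed fraction. The savings obtained in [3] and [16] must tend to zero as the threshold or the degeneracy grows. Budgeted uncertainty does not increase the optimal base, which is 2 for both versions of the problem.

The constants $t$, $\Delta$ and $d$ in our construction are very large, so the results do not determine the best running time for small thresholds. For the robust problem, Theorem 1 and Corollary 1 match at every seed fraction $\alpha\ge1/2$. For $\alpha<1/2$ they leave a gap between $2^{H(\alpha)n}$ and $2^n$, and we do not know whether robustness increases the exponent in that range.

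## A Table of notation

| Symbol | Meaning |
|---|---|
| $n,\ q,\ \alpha$ | number of nodes, number of seeds, seed fraction |
| $\nu,\ k,\ C$ | number of variables, clause width, bound on occurrences |
| $m,\ \lambda,\ p_v$ | number of words, variables per word, prime of word $v$ |
| $N_c,\ L,\ D$ | number of constraints, clauses per constraint, constraints per word |
| $Q,\ N_b$ | numbers of rounds and of batches |
| $T,\ K,\ \ell=KT$ | registers per tape, length of a label, capacity of a tape |
| $b=\ell^2,\ a,\ P$ | inputs, seeds and registers per block |
| $X_i,\ \gamma_i,\ r_i,\ g_i$ | input set, offset, value and label of register $i$ |
| $\pi(v),\ \xi(v)$ | position and value of word $v$ |
| $W$ | relays per register and pass |
| $\rho(u),\ R$ | reading of gate $u$, strict upper bound on readings |
| $J,\ M=JR$ | number of gate types, clocks per batch |
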